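# Weak disorder sustains a coherent oscillation in large, high-gain balanced networks without self-coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the balanced excitatory-inhibitory firing-rate networks of Barreiro, Kutz and Shlizerman, with $N$ cells, gain $g$, no self-coupling, and Gaussian disorder of strength $\epsilon$. We let $N,g\to\infty$ with $g/\sqrt N$ and $g\epsilon$ tending to finite limits, not both zero, and start from nearly synchronous random data with nonzero mean. We prove that on bounded time intervals the network performs a fast coherent oscillation whose amplitude obeys a deterministic equation. We then find the long-time behavior of this equation for all parameter values. The amplitude decays, or approaches the symmetric Hopf cycle, or tunes itself so that the differences between cells are exactly marginal on average over a cycle. In the last case, amplitude and period are given by elliptic integrals. This case also occurs at a gain independent of $N$, where the symmetric network has a stable rest state. For any given $g\epsilon>1$ and small fixed $\epsilon$, a large network oscillates in this way up to time $\epsilon^{-c}$ with probability close to one.

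**Key words:** balanced networks, quenched disorder, oscillations, averaging, self-tuned criticality

**AMS subject classifications:** 34C15, 34C29, 60B20, 60K35, 92B20

## 1 Introduction

Large neural networks are irregularly wired, yet their collective activity is often simple. A basic problem is to decide from the connectivity which collective behavior will appear. For mean-zero Gaussian weights, the mean-field theory of Sompolinsky, Crisanti and Sommers [16] gives a spectral answer: rest gives way to asynchronous chaos when the eigenvalues cross the stability line. Dale's Law changes the problem, because it adds a large mean connectivity. If excitation and inhibition are balanced, this mean leaves the bulk of the spectrum unchanged [12], but it can still reorganize the dynamics [6, 8, 9].

Barreiro, Kutz and Shlizerman [2] found a striking example by removing self-coupling. Without disorder their network has a permutation symmetry, from which they derived families of periodic solutions. Parker and Barreiro [11] continued the stability analysis of that symmetric system. In the simulations of [2], oscillations survived even when disorder had spread the spectrum into a largely unstable disc, and their period grew with the disorder. The characterization of the disordered dynamics was left as the main open problem. Since the symmetric bifurcations need a gain of order $\sqrt N$, the phenomenon was expected to matter mostly in small and medium networks.

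In this paper we solve that problem at high gain and weak Gaussian disorder, for random initial data close to a nonzero synchronous state. The radius $g\epsilon$ of the random part of the spectrum may be any fixed number, so the origin may be strongly unstable. On bounded time intervals we reduce the network to a two-dimensional amplitude equation (Theorem 1), and we classify its long-time behavior (Theorem 2). The same equation covers the symmetric network and the network dominated by disorder. It explains both the persistence of the oscillation and the growth of its period.

We also show that disorder removes the need for a gain of order $\sqrt N$. For $g\epsilon>1$ and small fixed $\epsilon$, the oscillation occurs with high probability at all large $N$, and lasts for a time at least polynomial in $1/\epsilon$ (Theorem 3).

The mechanism is a feedback loop. The unstable bulk spreads the cells apart. An inhibitory cell does not inhibit itself, so inhibitory cells spread slightly more than excitatory ones. The balanced mean connectivity amplifies this small difference, which pumps a collective oscillation. The oscillation drives the cells into saturation for part of each cycle, and it grows until their average gain makes the bulk marginal.

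## 2 Mathematical model

We consider the network of [2] with self-coupling absent:
$$\dot x=-x+G\tanh(gx),\qquad \sqrt N\,G=H+\epsilon A. \tag{1}$$
Fixed positive fractions $f_E$ and $f_I=1-f_E$ of the cells are excitatory and inhibitory, and $\alpha=f_E/f_I$. Both $H$ and $A$ have zero diagonal. For $i\ne j$, $H_{ij}$ equals $\mu_E>0$ if cell $j$ is excitatory and $-\alpha\mu_E$ if it is inhibitory. The off-diagonal $A_{ij}$ are independent centered Gaussians, with variance $\sigma_E^2>0$ or $\sigma_I^2>0$ according to the type of $j$. We normalize $f_E\sigma_E^2+f_I\sigma_I^2=1$. No condition is imposed on the row sums of $A$.

Write $\phi=\tanh$. Functions and products of vectors act entrywise. The mean of a vector $b$ is $\langle b\rangle$, and its mean over population $\ell\in\{E,I\}$ is $\langle b\rangle_\ell$. We set $\|b\|=\langle b^2\rangle^{1/2}$ and $\|b\|_4=\langle b^4\rangle^{1/4}$. Euclidean and Hilbert–Schmidt norms are written $|\cdot|$.

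Let $v$ have entries $v_E=\alpha^{-1/2}$ and $v_I=-\alpha^{1/2}$. Then $\langle v\rangle=0$, $\langle v^2\rangle=1$ and $\langle v^3\rangle=(1-\alpha)/\sqrt\alpha$. Define
$$\omega=g\mu_E\sqrt\alpha,\qquad \gamma_N=\frac{\omega}{\sqrt N},\qquad J=\frac{g\epsilon A}{\sqrt N},\qquad M=J-\gamma_N\operatorname{diag}(v),$$
so that $gG=\gamma_N\mathbf 1v^T+M$. We call $M$ the *bulk*. Throughout, as $N\to\infty$,
$$\gamma_N\to\gamma\in[0,\infty),\qquad g\epsilon\to\sigma\in[0,\infty),\qquad(\gamma,\sigma)\ne(0,0), \tag{2}$$
and we put $\nu=-\gamma\langle v^3\rangle$. The initial state is
$$gx(0)=z_0\mathbf 1+\rho\,\zeta/\omega, \tag{3}$$
where $z_0\neq0$ and $\rho>0$ are fixed, and $\zeta$ is a standard Gaussian vector independent of $A$.

We follow the common input $z$ and the rescaled difference $P$ between the two populations:
$$\dot z=-z+\gamma_Nv^T\phi(gx),\quad z(0)=z_0,\qquad P=-\sqrt N\langle v\,gx\rangle.$$
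The amplitude and phase of the network are defined by $\sinh z+iP=R_Ne^{i\theta_N}$.

### 2.1 Preliminary analysis: the fast cycle

To leading order we will find $\dot z=-\omega\phi'(z)P$ and $\dot P=\omega\phi(z)$. The orbits of this system are the circles $\sinh z=R\cos\theta$, $P=R\sin\theta$, traversed at speed $\dot\theta=\omega\operatorname{sech}z$. An overline denotes the time average on such a circle, that is, the average with weight $\cosh z\,d\theta$. Define
$$a(R)=\overline{\operatorname{sech}^2z},\qquad \psi(R)=\frac{\overline{P^2z\tanh z}}{\overline{P^2}},\qquad \chi(R)=\frac{\overline{P^2\operatorname{sech}^4z}}{\overline{P^2}},\qquad q=\frac{1+\psi-\nu/2}{\chi}.$$
Thus $a(R)$ is the average gain during a cycle.

**Lemma 1.** *The function $a$ decreases strictly from $a(0)=1$ to $0$. The function $q$ is bounded near $0$ and tends to $\infty$ with $R$. There is $R_H\ge0$, positive exactly when $\nu>2$, such that $q<0$ on $(0,R_H)$ and $q$ is positive and strictly increasing on $(R_H,\infty)$. For every real $Q$,*
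$$\overline{-z\sinh z\cosh z+(\nu-1)P^2+2Q\tanh^2z}=2(1-a)(Q-q). \tag{4}$$

*Proof.* The first claim follows from $a=\oint\operatorname{sech}z\,d\theta\big/\oint\cosh z\,d\theta$.

Put $s=\sinh z$. Then $\psi$ and $\chi$ are averages against the weight $\sqrt{1+s^2}\sqrt{R^2-s^2}\,ds$ on $(0,R)$. For $R'>R$, the ratio of the new weight to the old one increases with $s$. Hence $\psi$ increases strictly from $0$ to $\infty$, and $\chi$ decreases from $1$. This gives the claims about $q$.

Integration by parts gives $\oint F(s)s\,d\theta=\oint F'(s)P^2\,d\theta$. Taking $F=z\cosh^2z$ and $F=\tanh z$, we obtain
$$\overline{z\sinh z\cosh z}=(1+2\psi)\overline{P^2},\qquad 1-a=\overline{\tanh^2z}=\chi\overline{P^2}.$$
These imply (4). ∎

### 2.2 Preliminary analysis: growth in the bulk

Put $\kappa_\ell=\sigma^2f_\ell\sigma_\ell^2$. If $\sigma>0$, let $\lambda_*$ be the unique solution of
$$\sum_\ell\frac{\kappa_\ell}{(\lambda_*+\gamma v_\ell)^2}=1,\qquad \lambda_*>\gamma\sqrt\alpha. \tag{5}$$
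If $\sigma=0$, let $\lambda_*=\gamma\sqrt\alpha$. This is the right edge of the spectrum of $M$ given by the formula of [1]. We will use it only as a growth rate.

Let $k_\ell(r)=e^{-\gamma v_\ell r}$, and let $\mathcal C$ solve the Volterra equation
$$\mathcal C(\tau,\tau')=1+\sum_\ell\kappa_\ell\int_0^\tau\!\!\int_0^{\tau'}k_\ell(r)k_\ell(r')\,\mathcal C(\tau-r,\tau'-r')\,dr'dr. \tag{6}$$
Define
$$n_\ell(\tau)=\int_0^\tau k_\ell(r)\,\mathcal C(\tau-r,\tau)\,dr,\qquad m_\ell(\tau)=\int_0^\tau\!\!\int_0^\tau k_\ell(r)k_\ell(r')\,\mathcal C(\tau-r,\tau-r')\,dr'dr,$$
$$\mathcal Q=\sum_\ell f_\ell v_\ell^2\Big(n_\ell-\frac{\gamma v_\ell}2m_\ell\Big),\qquad \mathcal V=\sum_\ell f_\ell\big(\mathcal C(\tau,\tau)-2\gamma v_\ell n_\ell+\gamma^2v_\ell^2m_\ell\big).$$
These smooth functions describe the linear bulk dynamics
$$\hat y(\tau)=e^{\tau M}\zeta,\qquad \hat w(\tau)=\int_0^\tau\hat y(r)\,dr.$$

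**Lemma 2.** *Fix $T$. Uniformly for $\tau\le T$, in probability,*
$$\|\hat y\|^2\to\mathcal V,\qquad \big\langle v^2\hat w\,(\hat y+\tfrac12\gamma_Nv\hat w)\big\rangle\to\mathcal Q,\qquad \langle b\hat y\rangle\to0,\qquad\langle b\hat w\rangle\to0,$$
*for any vector $b$ that depends only on $A$ and has $\|b\|$ bounded in probability. With probability tending to one, for all $\tau\le T$,*
$$\|\hat y\|_4\le2\|e^{\tau M}\|_{\rm op}+1,\qquad\|\hat w\|_4\le2\Big\|\int_0^\tau e^{rM}dr\Big\|_{\rm op}+1.$$

*Proof.* Let $\hat h=\zeta+J\hat w$, so that $\hat w'=\hat y=\hat h-\gamma_Nv\hat w$. On population $\ell$ we have $\hat w=k_\ell*\hat h$, with $\gamma_N$ in place of $\gamma$. Let $\Pi_\ell$ be the projection on that population. Iteration gives
$$\hat h(\tau)=\sum_{n\ge0}\ \sum_{\ell_1,\dots,\ell_n}(1*k_{\ell_1}*\dots*k_{\ell_n})(\tau)\;J\Pi_{\ell_1}\cdots J\Pi_{\ell_n}\zeta.$$
The coefficients are at most $C^n/n!$ and $\|J\|_{\rm op}$ is bounded with probability tending to one. We may therefore take limits term by term.

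The population mean of a product of two terms concentrates, given $J$, on a normalized trace. By Wick's formula this trace converges to the sum over noncrossing pairings of $J$ with $J^T$, and only the nested pairing is possible. The limit is $\kappa_{\ell_1}\cdots\kappa_{\ell_n}$ if the two words agree, and zero otherwise. Summing gives the iteration series of (6). Hence $\langle\hat h(\tau)\hat h(\tau')\rangle_\ell\to\mathcal C(\tau,\tau')$, which yields the first two limits. The other two hold because $\langle bM^n\zeta\rangle$ is conditionally centered, with variance at most $\|b\|^2\|M\|_{\rm op}^{2n}/N$.

For a fixed matrix $K$, the function $\|K\zeta\|_4$ has mean at most $3^{1/4}\|K\|_{\rm op}$ and Lipschitz constant at most $N^{-1/4}\|K\|_{\rm op}$. Gaussian concentration on a $\tau$-grid of mesh $1/N$ gives the last claim. ∎

**Lemma 3.** *We have $\mathcal Q\ge0$. Let $\beta=1/2$ if $\sigma>0$, and $\beta=0$ if $\sigma=0$. As $\tau\to\infty$, both $\mathcal Q$ and $\mathcal V$ are asymptotic to positive multiples of $\tau^{-\beta}e^{2\lambda_*\tau}$.*

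*Proof.* By its iteration series, $\mathcal C$ is positive and nondecreasing in each variable. Thus $\gamma v_Em_E\le n_E$. Since $v_I<0$, it follows that $\mathcal Q\ge0$. If $\sigma=0$, then $\mathcal C=1$, and the claim follows from
$$\mathcal Q=\sum_\ell f_\ell v_\ell^2\,\frac{1-e^{-2\gamma v_\ell\tau}}{2\gamma v_\ell},\qquad \mathcal V=\sum_\ell f_\ell e^{-2\gamma v_\ell\tau}.$$

For $\sigma>0$ we use a standard planar renewal argument (compare [5]). Put $d_\ell=\lambda_*+\gamma v_\ell>0$. By (5), $\varpi(r,r')=\sum_\ell\kappa_\ell e^{-d_\ell(r+r')}$ is a probability density on the positive quadrant. Its mean $\mathbf m$ lies on the diagonal. Equation (6) gives
$$\tilde{\mathcal C}:=\lambda_*^2e^{-\lambda_*(\tau+\tau')}\mathcal C=\sum_{n\ge0}\varpi_n,\qquad \varpi_0=\lambda_*^2e^{-\lambda_*(\tau+\tau')},\quad \varpi_n=\varpi_0*\varpi^{*n}.$$
By the local limit theorem for bounded densities [3, Theorem 19.1], $n\varpi_n(n\mathbf m+\sqrt n\,\cdot)$ converges uniformly to a nondegenerate centered Gaussian density.

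Split the convolution defining $\varpi_n$ into two halves. Each has density at most $C/(n+1)$, and at least one must supply half of the displacement from the mean. A fourth-moment bound then gives
$$\varpi_n(\mathbf r)\le\frac C{n+1}\Big(1+\frac{|\mathbf r-n\mathbf m|}{\sqrt{n+1}}\Big)^{-4}.$$
Summing in $n$ shows that $\tilde{\mathcal C}(\tau,\tau')\le C(1+\tau)^{-1/2}$. The same bound controls the tails of the Riemann sum supplied by the local limit theorem. So $\sqrt\tau\,\tilde{\mathcal C}(\tau-r,\tau-r')$ has a positive limit that does not depend on $r,r'$.

By dominated convergence, $\mathcal C(\tau,\tau)$, $d_\ell n_\ell$ and $d_\ell^2m_\ell$ are all asymptotic to the same multiple of $\tau^{-1/2}e^{2\lambda_*\tau}$. The resulting factors for $\mathcal Q$ and $\mathcal V$ are $\sum f_\ell v_\ell^2(\lambda_*+\gamma v_\ell/2)/d_\ell^2$ and $\sum f_\ell\lambda_*^2/d_\ell^2$. Both are positive. ∎

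## 3 Oscillations in the random network

The reduced model is the following *amplitude equation*:
$$R\dot R=2\big(1-a(R)\big)\big(Q-q(R)\big),\qquad\dot\tau=a(R),\qquad Q=\rho^2e^{-2t}\mathcal Q(\tau), \tag{7}$$
with $R(0)=|\sinh z_0|$ and $\tau(0)=0$. We also put $V=\rho^2e^{-2t}\mathcal V(\tau)$.

**Theorem 1** (Reduction). *Assume (2) and (3), and let $g\to\infty$, however slowly. For every $T$, the following quantities tend to zero in probability, uniformly on $[0,T]$:*
$$R_N-R,\qquad\frac{\dot\theta_N}{\omega}-\frac1{\sqrt{1+R^2\cos^2\theta_N}},\qquad\int_0^t\langle\operatorname{sech}^2(gx)\rangle\,ds-\tau,$$
$$\omega^2\|gx-z\mathbf 1\|^2-(\gamma^2+\sigma^2)P^2-V.$$

**Theorem 2** (Classification). *Assume (2), $z_0\ne0$ and $\rho>0$. The solution of (7) exists for all $t\geq 0$. As $t\to\infty$, exactly one of the following occurs.*

1. *If $\lambda_*\le1$, then $R\to0$ and $V\to0$.*
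2. *If $\lambda_*>1\ge\lambda_*a(R_H)$, then $R\to R_H>0$ and $V\to0$.*
3. *If $\lambda_*a(R_H)>1$, then $R\to R_*$, the unique solution of $\lambda_*a(R_*)=1$, and $V$ tends to a finite positive limit.*

*None of these limits depends on $z_0$ or $\rho$.*

In case 3, the cycle-averaged bulk dynamics $-I+a(R_*)M$ has growth rate $-1+a(R_*)\lambda_*=0$. Let $k=R_*/\sqrt{1+R_*^2}$ be the peak of the firing rate $\tanh z$. Let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $k$. Evaluating the integrals of §2.1 gives
$$\lambda_*(1-k^2)\,\mathsf K(k)=\mathsf E(k),\qquad\text{period}=\frac{4\,\mathsf E(k)}{\omega\sqrt{1-k^2}}\quad\text{to leading order}. \tag{8}$$
By (5), $\lambda_*$ increases strictly with $\sigma$. So in case 3, at a given gain, both amplitude and period increase with the disorder. This agrees with the lengthening of the period observed in [2].

**Example 1: the symmetric limit, $\sigma=0$.** Let $\alpha>1$. The branch point and Hopf point of the origin found in [2] are $g^*=\sqrt N/(\alpha\mu_E)$ and $g^H=2\sqrt N/((\alpha-1)\mu_E)$. In our notation, $g/g^*\to\lambda_*$ and $g/g^H\to\nu/2$. Case 3 begins at $g^*$, where the inhibitory cells separate. The amplitude $R_H$ is that of the limiting E/I cycle born at $g^H$. It grows exponentially with $\gamma$, so case 2 takes over at large gain. This matches the numerical finding of [2] that the clustered cycles end on the E/I cycle.

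**Example 2: disorder dominates, $\gamma=0$.** Here $\lambda_*=\sigma$ and $R_H=0$. In terms of modified Bessel functions, $\mathcal Q=I_1(2\sigma\tau)/\sigma$ and $\mathcal V=I_0(2\sigma\tau)$. Since $q>0$, the oscillation would decay without the term $Q$. It is sustained exactly when $\sigma>1$, which is the threshold for chaos predicted by [16] in the absence of $H$.

Example 2 also holds, approximately, at fixed parameter values and for much longer times.

**Theorem 3** (Fixed gain, long times). *There is an absolute constant $c>0$ with the following property. Fix $\sigma>1$, $z_0\neq0$, $\rho>0$ and $\delta>0$, and let $\sigma a(R_*)=1$. There are $T_0,C_0,\epsilon_0>0$ such that, for each fixed $0<\epsilon\le\epsilon_0$, $g=\sigma/\epsilon$, and all sufficiently large $N$, the solution of (1), (3) satisfies*
$$|R_N-R_*|\le\delta,\qquad\Big|\frac{\dot\theta_N}\omega-\frac1{\sqrt{1+R_*^2\cos^2\theta_N}}\Big|\le\delta,\qquad\|gx-z\mathbf 1\|\le C_0\epsilon$$
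*for all $T_0\le t\le\epsilon^{-c}$, with probability at least $1-\delta$.*

For comparison, growth at the linear rate $\sigma-1$ would destroy synchrony in a time of order $\log(1/\epsilon)$.

## 4 Global dynamics of the reduced model

*Proof of Theorem 2.* Put $\eta=\int_1^R r\,dr/(2-2a(r))$. Since $1-a\le\min(1,R^2)$, this maps $(0,\infty)$ onto $\mathbb R$, and
$$\dot\eta=Q-q.$$
As $\tau\le t$, $Q$ is bounded on bounded intervals, and Lemma 1 gives global existence. Also $\tau\to\infty$. Otherwise $Q\to0$, so $R$ is bounded and $\dot\tau$ is bounded below, a contradiction.

Set
$$\Lambda=2\lambda_*\tau-2t-\beta\log(1+\tau),\qquad b(\eta)=2(\lambda_*a-1).$$
By Lemma 3, $Ve^{-\Lambda}$ has a positive limit, and for some $\varkappa>0$,
$$\dot\eta=(\varkappa+o(1))e^\Lambda-q(\eta),\qquad\dot\Lambda=b(\eta)+o(1). \tag{9}$$
We call (9) without the $o(1)$ terms the *limit system*.

*Cases 1 and 2.* If $\nu>2$, then $\lambda_*\ge\gamma\sqrt\alpha>\nu>1$. So $R_H=0$ in case 1, and the two cases together are described by $\lambda_*a(R_H)\le1$.

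Since $Q\ge0$, we have $\liminf R\ge R_H$. Hence $\limsup\dot\Lambda\le0$. If $R_H=0$, then $\dot\Lambda\le0$ at all times.

Fix $\Lambda_0$, and consider a late time interval on which $\Lambda\ge\Lambda_0$. If the interval lasts long enough, $R$ climbs above some $R_1(\Lambda_0)>R_H$ and stays there. From then on $\dot\Lambda$ is below a negative constant, so the interval ends. If $R_H>0$, the climb takes a bounded time. Whether or not $R_H>0$, $\Lambda$ therefore gains at most $o(1)$ during the climb. Thus $\limsup\Lambda\le\Lambda_0$.

As $\Lambda_0$ is arbitrary, $Q$ and $V$ tend to zero. Then $\dot\eta=-q+o(1)$ gives $R\to R_H$.

*Case 3.* Here $R_*>R_H$. So $Q_*=q(R_*)$ is positive, and $q-Q_*$ has the sign of $\eta-\eta_*$. We use a Lyapunov function of predator–prey type,
$$\mathcal L=-\int_{\eta_*}^\eta b+\varkappa e^\Lambda-Q_*\Lambda.$$
It is proper, with its minimum at the unique equilibrium of the limit system. Along that system, $\dot{\mathcal L}=b\,(q-Q_*)\le0$, with equality only at $\eta=\eta_*$. By LaSalle's principle the equilibrium is globally asymptotically stable.

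We next show that the solution of (9) is bounded. Choose $r$ so that $q\ge Q_*/2$ on the strip $|\eta-\eta_*|\le r$. Off this strip, $b\,(q-Q_*)\le-c_0(1+|q|)$ for some $c_0>0$. For small $c_1>0$, the function $\mathcal L_1=\mathcal L-c_1\eta$ is proper, and along (9)
$$\dot{\mathcal L}_1=b\,(q-Q_*)+c_1q-c_1\varkappa e^\Lambda+o(1)(1+e^\Lambda).$$
At late times this is at most a constant $C$ everywhere. It is at most some $-c_2<0$ outside a half-strip $\{|\eta-\eta_*|\le r,\ \Lambda\le\Lambda_1\}$.

Fix a window length $t_0$ with $c_2(t_0-8r/Q_*)>8Cr/Q_*$. Suppose $\mathcal L_1$ is very large throughout such a window, and that the solution visits the half-strip. Since $\dot\Lambda$ is bounded, $\Lambda$ is then very negative throughout the window. Hence $\dot\eta\le-Q_*/4$ in the strip, and the solution spends at most $8r/Q_*$ time there. So $\mathcal L_1$ decreases across every late window on which it stays very large. Together with $\dot{\mathcal L}_1\le C$, this proves boundedness.

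Every limit of time translates of the solution is now a bounded entire orbit of the limit system. The equilibrium is the only such orbit. Thus $R\to R_*$ and $Q\to Q_*$. Finally, $V\to Q_*\lim(\mathcal V/\mathcal Q)$. ∎

## 5 Cancellation of the random currents

The equation for $z$ multiplies a population average by $\omega\sqrt N$, so a law of large numbers is not enough to close it. We need bounds at the scale of the fluctuations, and they must hold although $z$ depends on the disorder. We clamp the common input, as in the formal theory of [8], and prove bounds that are uniform over all clamped inputs.

### 5.1 The clamped network

Put $y=\omega(gx-z\mathbf 1)$ and
$$F(z,y)=\omega\big[\phi(z+y/\omega)-\phi(z)\big],\qquad F_2(z,y)=\omega\big[F(z,y)-\phi'(z)y\big].$$
Then $\dot y=-y+M\big(\omega\phi(z)\mathbf 1+F(z,y)\big)$ and $y(0)=\rho\zeta$. If $\dot p=-p+\omega\phi(z)$ and $p(0)=0$, this is equivalent to
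$$\dot w=-w+F(z,y),\quad w(0)=0,\qquad u=p\mathbf 1+w,\qquad h=\rho e^{-t}\zeta+Ju,\qquad y=h-\gamma_Nvu. \tag{10}$$

We now regard $z$ and $p$ in (10) as prescribed. Fix $T,L\ge1$. An *input* is a triple $\iota=(z,p,t)$, where $t\le T$ is the observation time and $z,p:[0,T]\to[-L,L]$ are $3L\omega$-Lipschitz. We use the metric
$$d(\iota,\iota')=\sup|z-z'|+\sup|p-p'|+\omega|t-t'|.$$
Let $\mathcal T$ be a deterministic set of inputs, closed under decreasing $t$.

Write $J=W\Sigma/\sqrt N$, where $\Sigma$ is diagonal with entries $g\epsilon\sigma_\ell$ and $W$ has standard Gaussian off-diagonal entries. Let $\Xi=(\zeta\,|\,W)$, with columns numbered $0,\dots,N$. It is a standard Gaussian element of the space $\mathcal E$ of $N\times(N+1)$ matrices whose $(i,i)$ entries vanish. Note that
$$h=\Xi\,\mathbf c,\qquad \mathbf c(t)=\big(\rho e^{-t},\ \Sigma u(t)/\sqrt N\big).$$

To prove Theorems 1 and 3 together, we assume that an event $\Omega\subset\mathcal E$ with $\mathbb P(\Omega)\to1$ and a number $B\ge T$ satisfy the following condition.

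**(S)** *Let $\Xi$ be within distance $\sqrt N/B$ of $\Omega$. Then $\|\Xi\|_{\rm op}\le4\sqrt N$. Moreover, let $(z,p,t)\in\mathcal T$, and let $\Delta(s)$ be a continuous diagonal matrix with $\|\Delta\|_{\rm op}\le1$ and $|\Delta|^2\le N/\omega$. Then the forward propagator of $-I+(\phi'(z)+\Delta)M$ between any two times in $[0,t]$ has norm at most $B$.*

Condition (S) always holds with $\Omega=\{\|\Xi\|_{\rm op}\le3\sqrt N\}$, all inputs, and $B=e^{CT}$.

In Lemmas 5 and 6, the constants implied by $\lesssim$ and $O(\cdot)$ have the form $CB^n$. Here $n$ is absolute, and $C$ depends only on the fixed model parameters, $L$, and upper bounds for $g\epsilon$ and $\gamma_NT$. We assume that $\omega$ exceeds a sufficiently large constant of this form, and that $N$ is large.

### 5.2 A Gaussian inequality

For a vector field $U$ on $\mathcal E$, write $\mathcal I(U)=\Xi\cdot U-\operatorname{div}U$. The next lemma uses the change of variables behind Ramer's formula [14].

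**Lemma 4.** *Let $U$ be $C^1$ on the $r$-neighborhood of $\Omega$, with $|U|+|\nabla U|\le s$ and $\|\nabla U\|_{\rm op}\le b$ there. Suppose $b\ge2s/r$. Then for $m>0$,*
$$\mathbb P\big(\Omega\cap\{|\mathcal I(U)|>2s\sqrt m+4bm\}\big)\le2e^{-m}.$$

*Proof.* Let $|\lambda|\le1/(2b)$. Two points of $\Omega$ with the same image under $\Xi\mapsto\Xi-\lambda U$ are within $r/2$ of each other. On the segment joining them, $\lambda U$ is $\frac12$-Lipschitz, so they coincide. Changing variables gives
$$\mathbb E\big[1_\Omega\det(I-\lambda\nabla U)\,e^{\lambda\Xi\cdot U-\lambda^2|U|^2/2}\big]\le1.$$
The logarithmic series gives $\log\det(I-\lambda\nabla U)\ge-\lambda\operatorname{div}U-\lambda^2|\nabla U|^2$. Hence $\mathbb E[1_\Omega e^{\lambda\mathcal I(U)}]\le e^{\lambda^2s^2}$. Apply Markov's inequality with $\lambda=\pm\min(\sqrt m/s,\,1/(2b))$. ∎

### 5.3 A bound uniform over inputs

**Lemma 5.** *Assume (S). Outside an event of probability at most $\mathbb P(\Omega^c)+Ce^{-\omega}$, every input in $\mathcal T$ satisfies $\|w\|+\|y\|\lesssim1$ and, for $\ell=E,I$,*
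$$|\langle h\rangle_\ell|+|\langle JF(z,y)\rangle_\ell|+|\langle vF_2(z,h)\rangle|\lesssim\sqrt{\omega/N}.$$

*Proof.* Steps 1–3 are deterministic and hold on the neighborhood of $\Omega$ specified in (S).

*Step 1: regularity.* Call a family of vector-valued functions $\mathbf a_\iota(\Xi)$ *regular* if
$$|\mathbf a_\iota|\lesssim\sqrt N,\qquad\|\nabla\mathbf a_\iota\|_{\rm op}\lesssim1,\qquad|\mathbf a_\iota-\mathbf a_{\iota'}|+|\nabla\mathbf a_\iota-\nabla\mathbf a_{\iota'}|\lesssim\sqrt N\,d(\iota,\iota').$$
Our vectors have at most $N+1$ entries, so regularity also gives $|\nabla\mathbf a_\iota|\lesssim\sqrt N$. We claim that $w,u,h,y,F(z,y)$ and $\sqrt N\mathbf c$ are regular.

We have
$$F(z,y)-F(z,y')=(\phi'(z)+\Delta)(y-y'),\qquad|\Delta_{ii}|\le\min\big(1,(|y_i|+|y_i'|)/\omega\big). \tag{11}$$
Take $y'=0$. While $\|y\|\le\sqrt\omega$, condition (S) applies to (10) and gives $\|w\|+\|y\|\lesssim1$. Since $\omega$ is large, continuity extends this bound to all of $[0,t]$. For two inputs, (11), the bound $|\partial_zF|\le|y|$ and (S) give $|w_\iota-w_{\iota'}|\lesssim\sqrt Nd$.

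Let $D(t)=\operatorname{diag}\phi'(z+y/\omega)$. Let $\Phi(t,s)$ be the propagator of $-I+DM$, and put $\Psi(t,s)=\Phi(t,s)D(s)$. The derivatives in a direction $Z\in\mathcal E$ are
$$\partial_Zw(t)=\int_0^t\Psi(t,s)Z\mathbf c(s)\,ds,\qquad\partial_Zh=Z\mathbf c+J\partial_Zw,\qquad\partial_ZF=D(Z\mathbf c+M\partial_Zw). \tag{12}$$
By (S), $\Psi$ and $\partial_t\Psi$ have operator norm $O(1)$. Also $|D_\iota-D_{\iota'}|\lesssim\sqrt Nd$, so Duhamel's formula gives $|\Psi_\iota-\Psi_{\iota'}|\lesssim\sqrt Nd$. A map $Z\mapsto KZ\mathbf c$ has operator norm at most $\|K\|_{\rm op}|\mathbf c|$ and Hilbert–Schmidt norm at most $|K||\mathbf c|$. The claim follows.

For regular $\mathbf a$ and $\mathbf b$, let $U[\mathbf a,\mathbf b]$ be the orthogonal projection of $\mathbf a\mathbf b^T/N$ on $\mathcal E$. By the product rule, such a field satisfies
$$|U|+|\nabla U|\lesssim1,\qquad\|\nabla U\|_{\rm op}\lesssim N^{-1/2},\qquad|U_\iota-U_{\iota'}|+|\nabla U_\iota-\nabla U_{\iota'}|\lesssim d+N^{-1/2}. \tag{13}$$
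Let $X$ be $\sqrt N$ times any of the three averages in the lemma. We will show that
$$X=\mathcal I(U)+O(1)\quad\text{for a field }U\text{ satisfying (13)}. \tag{14}$$

*Step 2: the first two averages.* Here $X=\Xi\cdot U[\mathbf a,\mathbf b]$, where $\mathbf a=\Pi_\ell\mathbf 1/f_\ell$ is constant and $\mathbf b$ is $\sqrt N\mathbf c$ or $(0,\Sigma F)$. By (12), $\nabla\mathbf b$ is a sum or time integral of maps $Z\mapsto KZ\mathbf c(s)$ with $\|K\|_{\rm op}\lesssim1$. Each contributes $\sum_{i\ne j}\mathbf a_iK_{ji}\mathbf c_j(s)$ to $\sum_{i\ne j}\mathbf a_i\partial_{ij}\mathbf b_j$. Deleting the diagonal of $K$ at most doubles its operator norm. Therefore
$$\frac1N\sum_{i\ne j}\mathbf a_i\,\partial_{ij}\mathbf b_j=O(N^{-1/2})\qquad\text{whenever }|\mathbf a|\lesssim\sqrt N. \tag{15}$$
This proves (14) for the first two averages.

*Step 3: the nonlinear average.* With $\zeta_0$ a standard Gaussian scalar, put
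$$\Gamma(z,y,\varsigma)=\int_0^1\mathbb E\,\partial_yF_2\Big(z,\,ry+\sqrt{(1-r^2)\varsigma}\,\zeta_0\Big)\,dr.$$
Differentiating $\mathbb EF_2(z,ry+\sqrt{(1-r^2)\varsigma}\,\zeta_0)$ in $r$ gives Stein's identity
$$y\Gamma-\varsigma\Gamma_y=F_2(z,y)-\mathbb EF_2(z,\sqrt\varsigma\,\zeta_0).$$
We have $\partial_yF_2(z,0)=0$ and $\partial_y^2F_2=\phi''(z+y/\omega)$. Hence $|\Gamma|+|\Gamma_z|\le C(|y|+\sqrt\varsigma)$, while $\Gamma_y$, $\Gamma_\varsigma$ and their first derivatives are bounded.

Set $\mathbf a=v\,\Gamma(z,h,|\mathbf c|^2)$. Then
$$\partial_Z\mathbf a=v\Gamma_y\,\partial_Zh+2v\Gamma_\varsigma\,(\mathbf c\cdot\partial_Z\mathbf c),\qquad\|\nabla\mathbf c\|_{\rm op}\lesssim N^{-1/2},$$
so $\mathbf a$ is regular. Let $U_1=U[\mathbf a,\sqrt N\mathbf c]$. The balance condition $\langle v\rangle=0$ removes the constant in Stein's identity, leaving
$$X=\Xi\cdot U_1-\sqrt N\,|\mathbf c|^2\langle v\Gamma_y\rangle.$$

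By (15), $\operatorname{div}U_1=N^{-1/2}\sum_{i\ne j}\mathbf c_j\,\partial_{ij}\mathbf a_i+O(N^{-1/2})$. The part of this sum containing $\Gamma_\varsigma$ is the derivative of $|\mathbf c|^2$ in a direction of norm $O(1)$, so it is $O(N^{-1/2})$. In the other part we substitute
$$\partial_{ij}h_i=\mathbf c_j(t)+\int_0^t(J\Psi(t,s))_{ii}\,\mathbf c_j(s)\,ds.$$
Adding the missing terms $j=i$ costs $O(N^{-1/2})$, because $\sum_i|\mathbf c_i(t)\mathbf c_i(s)|\lesssim1$. We obtain
$$X=\mathcal I(U_1)+\frac1N\operatorname{tr}(WK)+O(N^{-1/2}),\qquad K=\int_0^t\big(\mathbf c(t)\cdot\mathbf c(s)\big)\,\Sigma\,\Psi(t,s)\,ds\ \operatorname{diag}(v\Gamma_y).$$

The trace term equals $\Xi\cdot U_2$, where $U_2$ is the projection of $(0\,|\,K^T)/N$ on $\mathcal E$. Since $\|K\|_{\rm op}\lesssim1$, we have $|U_2|\lesssim N^{-1/2}$. To differentiate $K$, use
$$\partial_Z\Phi(t,s)=\int_s^t\Phi(t,r)\big[(\partial_ZD(r))M+D(r)\partial_ZJ\big]\Phi(r,s)\,dr.$$
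It follows that $\nabla K$ is a finite sum of time integrals of three kinds of map, in which $K_1,K_2$ have operator norm $O(1)$.

- Differentiating $J$ gives $Z\mapsto N^{-1/2}K_1Z'K_2$, where $Z'$ is $Z$ without column $0$.
- Differentiating $D$ or $\Gamma_y$ gives $Z\mapsto K_1\operatorname{diag}(\mathcal AZ)K_2$, where $\mathcal A:\mathcal E\to\mathbb R^N$ has operator norm $O(1)$.
- Differentiating $\mathbf c(t)\cdot\mathbf c(s)$ gives $Z\mapsto l(Z)K_1$, where the functional $l$ has norm $O(N^{-1/2})$.

Maps of the last two kinds have rank at most $N$ and operator norm $O(1)$. Their Hilbert–Schmidt norms are thus $O(\sqrt N)$, and their traces after transposition and projection are $O(N)$. A map of the first kind has operator norm $O(N^{-1/2})$ and Hilbert–Schmidt norm $O(\sqrt N)$. Its corresponding trace is $N^{-1/2}\sum_{i\ne j}(K_1)_{ji}(K_2)_{ji}=O(\sqrt N)$. Dividing by $N$,
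$$|\nabla U_2|\lesssim N^{-1/2},\qquad\|\nabla U_2\|_{\rm op}\lesssim N^{-1},\qquad\operatorname{div}U_2=O(1).$$
So (14) holds with $U=U_1+U_2$.

*Step 4: chaining.* By the standard covering bound for Lipschitz functions, $\mathcal T$ has a $2^{-j}$-net whose cardinality has logarithm $O(\omega2^j)$. We use $0\le j\le j_*$, where $j_*$ is the last index with $2^{-j}\ge\sqrt{\omega/N}$. Link each point of a net to a nearest point of the preceding net.

Apply Lemma 4 to the fields at level $0$, and to the differences of fields along the links at level $j$. By (13) we may take $s\lesssim2^{-j}$, $r=\sqrt N/B$ and $b\lesssim N^{-1/2}$. Take $m\lesssim\omega2^j$ large enough for a union bound. On $\Omega$, outside an event of probability $Ce^{-\omega}$, every point of the finest net satisfies
$$|\mathcal I(U)|\lesssim\sum_{j\le j_*}\Big(\sqrt{\omega2^{-j}}+\frac{\omega2^j}{\sqrt N}\Big)\lesssim\sqrt\omega.$$
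Finally, Step 1 and the bounds $|\partial_yF_2|\le C|y|$, $|\partial_zF_2|\le Cy^2$ give $|X_\iota-X_{\iota'}|\lesssim\sqrt Nd$. Passing from the finest net to all of $\mathcal T$ therefore costs $O(\sqrt\omega)$. ∎

## 6 Derivation of the reduced model

We return to the network's own $z$ and $p$. Put
$$\tau_N(t)=\int_0^t\phi'(z)\,ds,\qquad Q_N=\rho^2e^{-2t}\mathcal Q(\tau_N),\qquad V_N=\rho^2e^{-2t}\mathcal V(\tau_N),\qquad\xi=\sqrt N\langle v\,J\mathbf 1\rangle.$$
The scalar $\xi$ is a centered Gaussian with bounded variance.

**Lemma 6.** *Fix $T$ and assume (S). There is $e_N=\omega^{-1/2}+o(1)$ such that the following holds outside an event of probability $Ce^{-\omega}+o(1)$. If $z$ and $p$, frozen after a time $t_1$, form an input $(z,p,t_1)\in\mathcal T$, then on $[0,t_1]$*
$$\begin{aligned}\dot z&=-z-\omega\phi'(z)P-\phi''(z)\big(\tfrac\nu2P^2+Q_N\big)+O(e_N),\\ \dot P&=-P+(\omega-\xi)\phi(z)+\nu\phi'(z)P+O(e_N).\end{aligned} \tag{16}$$
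*Also $p=P+O(e_N)$ and $\|y\|^2=(\gamma^2+\sigma^2)P^2+V_N+O(e_N)$.*

*Proof.* Since $P=-\langle vy\rangle/\gamma_N$, we have the exact equations
$$\dot z=-z-\omega\phi'(z)P+\frac{\langle vF_2(z,y)\rangle}{\gamma_N},\qquad\dot P=-P+(\omega-\xi)\phi(z)+\langle v^2F\rangle-\frac{\langle v\,JF\rangle}{\gamma_N}.$$
Each average in Lemma 5, divided by $\gamma_N$, is $O(\omega^{-1/2})$. This disposes of the last term. Using $y=h-\gamma_Nvu$, it also gives
$$P=p+\langle v^2w\rangle+O(\omega^{-1/2}), \tag{17}$$
$$\frac{\langle vF_2(z,y)\rangle}{\gamma_N}=-\int_0^1\big\langle v^2u\;\partial_yF_2(z,y+r\gamma_Nvu)\big\rangle\,dr+O(\omega^{-1/2}). \tag{18}$$
The right side of (18) is $O(1)$. Integrating the equation for $z$ therefore shows that $\int_0^t\phi'(z)P\,ds=O(1/\omega)$.

Next, $\langle F\rangle_\ell=\phi'(z)\langle y\rangle_\ell+O(1/\omega)$, and so
$$\Big(\frac d{dt}+1\Big)\langle w\rangle_\ell=\langle F\rangle_\ell=-\gamma_Nv_\ell\,\phi'(z)\big(p+\langle w\rangle_\ell\big)+O(\omega^{-1/2}).$$
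Substitute (17), and use the bound on $\int\phi'(z)P$. Gronwall's inequality for these two scalar equations costs a factor $e^{C\gamma_NT}$ and gives $\langle w\rangle_\ell=O(\omega^{-1/2})$. Hence $p=P+O(\omega^{-1/2})$ and $\langle v^2F\rangle=\nu\phi'(z)P+O(e_N)$. This proves the equation for $P$. It also shows that
$$p_1(t):=\int_0^t\phi'(z)p\,ds=O(\omega^{-1/2}).$$

Now define
$$w^0=\rho e^{-t}\hat w(\tau_N),\qquad u^0=p\mathbf 1+w^0,\qquad y^0=pM\mathbf 1+\rho e^{-t}\hat y(\tau_N).$$
The entries of $M\mathbf 1$ are independent Gaussians. Lemma 2 and (S) with $\Delta=0$ therefore give $\|u^0\|_4+\|y^0\|_4\lesssim1$. In particular, $\|F(z,y^0)-\phi'(z)y^0\|\lesssim1/\omega$. Since $y-y^0=M(w-w^0)$, equation (11) yields
$$\frac d{dt}(w-w^0)=\big[-I+(\phi'(z)+\Delta)M\big](w-w^0)+\dot p_1\,M\mathbf 1+O(1/\omega),$$
with the error measured in $\|\cdot\|$. Subtract $p_1M\mathbf 1$ from the unknown and apply (S). This gives $\|w-w^0\|\lesssim\omega^{-1/2}$.

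Because $\partial_yF_2$ is Lipschitz in $y$, we may replace $(u,y)$ by $(u^0,y^0)$ in (18). Then use $|\partial_yF_2(z,y)-\phi''(z)y|\le Cy^2/\omega$ and the fourth-moment bounds. The expression (18) becomes
$$-\phi''(z)\big\langle v^2u^0\,(y^0+\tfrac12\gamma_Nvu^0)\big\rangle+O(\omega^{-1/2}).$$
Expand this average in powers of $p$. The coefficient of $p^2$ is $\langle v^2J\mathbf 1\rangle-\frac12\gamma_N\langle v^3\rangle$, which tends to $\nu/2$. By Lemma 2, the coefficient of $p$ tends to zero and the remaining term is $Q_N+o(1)$. This proves the equation for $z$. The formula for $\|y\|^2$ follows in the same way from $\|M\mathbf 1\|^2\to\gamma^2+\sigma^2$. ∎

In polar coordinates, while $R_N$ stays in a compact subset of $(0,\infty)$, equations (16) give
$$R_N\dot R_N=-z\sinh z\cosh z+(\nu-1)P^2+2Q_N\tanh^2z-\xi P\tanh z+O(e_N). \tag{19}$$
They also show that $\dot\theta_N-\omega\operatorname{sech}z$ is bounded, provided $\xi$, $Q_N$ and the error terms are bounded. The term containing $\xi$ has zero cycle average.

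We use classical first-order averaging in the following form.

**Lemma 7.** *Let $\mathbf f(Y,\theta)$ and $\varrho(Y,\theta)>0$ be smooth and $2\pi$-periodic in $\theta$. Let $\bar{\mathbf f}$ be the average of $\mathbf f$ with weight $d\theta/\varrho$. Suppose that, on an interval of bounded length,*
$$|\dot Y-\mathbf f(Y,\theta)|\le e\le1,\qquad|\dot\theta-\omega\varrho(Y,\theta)|\le C.$$
*Let $\bar Y$ solve $\dot{\bar Y}=\bar{\mathbf f}(\bar Y)$ with the same initial value. While both remain in a fixed compact convex set, $|Y-\bar Y|\le C'(e+1/\omega)$.*

*Proof.* The function $\mathbf g=\int_0^\theta(\mathbf f-\bar{\mathbf f})\,d\theta/\varrho$ is smooth and periodic. The derivative of $Y-\mathbf g/\omega$ differs from $\bar{\mathbf f}(Y)$ by at most $C''(e+1/\omega)$. Apply Gronwall's inequality. ∎

*Proof of Theorem 1.* We may assume $T\ge1$. Choose $L\ge2$ with $2/L\le R\le L/2$ on $[0,T]$. Use (S) with all inputs and $B=e^{CT}$. At an arbitrarily small cost in probability, we may assume that $|\xi|$ is bounded by a constant.

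Let $t_1\le T$ be the largest time up to which
$$|z|\le L,\qquad|p|\le L,\qquad|\dot z|\le3L\omega,\qquad R_N\ge1/L. \tag{20}$$
Lemma 6, applied at time zero, shows that these inequalities initially hold strictly. Since $|\dot p|\le L+\omega$, Lemma 6 applies on all of $[0,t_1]$.

Apply Lemma 7 to $Y=(R_N,\tau_N,t,\xi)$. By (19) and (4), the averaged system is (7). Hence $(R_N,\tau_N)-(R,\tau)\to0$ uniformly on $[0,t_1]$.

Now $|z|\le R_N$, $|P|\le R_N$ and $p-P\to0$. Together with (16), this shows that all inequalities in (20) are strict at $t_1$. Thus $t_1=T$. The remaining assertions follow from Lemma 6 and the bound $\|gx-z\mathbf 1\|\le C/\omega$. ∎

## 7 Long times at a gain independent of system size

In this section $g$ and $\epsilon$ are fixed as $N\to\infty$. Thus $\gamma=0$ and $\lambda_*=\sigma>1$. Along the oscillation the bulk is marginal, and this lets us replace the exponential bound $B=e^{CT}$ by a polynomial one.

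For an input, put $\tau(s)=\int_0^s\phi'(z)$. Let $\mathcal T$ consist of the inputs satisfying
$$\big|2\sigma\tau(s)-2s-\tfrac12\log(1+\tau(s))\big|\le L\qquad\text{for }s\le t. \tag{21}$$

**Lemma 8.** *There is $C$, independent of $T$ and $\omega$, such that if $CT^5\le\omega^{1/8}$, then (S) holds for this $\mathcal T$ and all large $N$, with $B=CT^6$.*

*Proof.* Restoring an independent Gaussian diagonal changes $J$ by $o(1)$ in operator norm. We use two known results.

- By strong convergence for real Gaussian matrices [15, 4], $\|J^n\|_{\rm op}$ converges in probability, for each $n$, to the norm of $\mathsf x^n$. Here $\mathsf x$ is a standard circular element times a freely independent copy of $\Sigma$. It is $R$-diagonal, with $L^2$ norm $\sigma$.
- Every $R$-diagonal element satisfies $\|\mathsf x^n\|_{\rm op}\le(n+1)\|\mathsf x\|_{\rm op}\|\mathsf x\|_{L^2}^{n-1}$ [7, §4].

Hence for any fixed $n_0$, with probability tending to one,
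$$\|J^n\|_{\rm op}\le C(n+1)\sigma^n\qquad(n\le n_0), \tag{22}$$
where $C$ does not depend on $n_0$.

We next bound small submatrices. Let $\mathbf a,\mathbf b$ be Euclidean unit vectors and $1\le n\le n_0$. By telescoping, $\mathbf a^TJ^n\mathbf b$ is a $Cn^3\sigma^n/\sqrt N$-Lipschitz function of $W$ on the set (22). Extend it to all $W$ with the same constant.

The median of this extension tends to zero, uniformly in $\mathbf a,\mathbf b$. Indeed, once the diagonal is restored, the law of $J$ is invariant under rotations within each population. We may then take $\mathbf a,\mathbf b$ supported on four coordinates, and each entry of $J^n$ has mean square at most $C_n/N$ by Wick's formula.

The unit vectors with at most $N\omega^{-1/2}$ nonzero entries have a $\frac14$-net, chosen separately on each support, of size at most $\exp(CN\omega^{-1/2}\log\omega)$. Gaussian concentration and a union bound give, with probability tending to one,
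$$\|\Pi J^n\Pi'\|_{\rm op}\le Cn^3\sigma^n\omega^{-1/6}\qquad(1\le n\le n_0), \tag{23}$$
for all coordinate projections $\Pi,\Pi'$ of rank at most $N\omega^{-1/2}$.

Let $\Omega$ be the event that (22), (23) and $\|\Xi\|_{\rm op}\le3\sqrt N$ hold. Choose $n_0=n_0(T,\omega)$ so that the remaining terms in the series for $e^{\tau J}$ and $Je^{\tau J}$, $\tau\le T$, sum to at most $1/\omega$.

The propagator of $-I+\phi'(z)J$ is $\Phi_0(t,s)=e^{-(t-s)}e^{(\tau(t)-\tau(s))J}$. By (21), $e^{\sigma(\tau(t)-\tau(s))-(t-s)}\le CT$. So on $\Omega$,
$$\|\Phi_0\|_{\rm op}\le CT^2,\qquad\|\Pi J\Phi_0\Pi'\|_{\rm op}\le CT^4\omega^{-1/6}.$$

Let $\Delta$ be as in (S), and put $\Delta_1=\operatorname{diag}(|\Delta_{ii}|^{1/2})$. At most $N\omega^{-1/2}$ entries of $\Delta_1$ exceed $\omega^{-1/8}$, and none exceeds $1$. Therefore
$$\|\Delta_1(t)\,J\,\Phi_0(t,s)\,\Delta_1(s)\|_{\rm op}\le CT^4\omega^{-1/8}.$$
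Expand the propagator of $-I+(\phi'(z)+\Delta)J$ in its Dyson series about $\Phi_0$, and write $\Delta=\Delta_1(\operatorname{sgn}\Delta)\Delta_1$. The term of order $n\ge1$ has norm at most $CT^5(CT^5\omega^{-1/8})^{n-1}$. The sum is thus at most $CT^5$.

Finally, passing from $J$ to $M$ and moving $\Xi$ by at most $\sqrt N/B$ changes the generator by at most $C/B+o(1)$. By Gronwall's inequality, the propagator then has norm at most $CT^5\exp(CT^6/B+o(1))$. This is below $B$ when $B$ is a large multiple of $T^6$. ∎

*Proof of Theorem 3.* We may assume that $\delta$ is small. By §4, the solution $(R,\Lambda)$ of (7) converges to the equilibrium of the limit system. Choose $L\geq2$ so that $2/L\le R\le L/2$ and $|\Lambda|\le L/2$ for all time. Restrict $|\xi|$ to a fixed bounded range of probability at least $1-\delta/2$.

Take $T=\epsilon^{-c}$, and recall that $\omega$ is a fixed multiple of $1/\epsilon$. If the absolute constant $c$ is small enough, Lemma 8 applies for small $\epsilon$. Moreover, the errors $CB^ne_N$ in Lemma 6 are then as small as we wish, for small $\epsilon$ and large $N$.

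Put $\Lambda_N=2\sigma\tau_N-2t-\frac12\log(1+\tau_N)$. Let $t_1\le T$ be the largest time up to which (20) and $|\Lambda_N|\le L$ hold. Lemma 6 applies on $[0,t_1]$. By Lemma 3, $Q_N$ and $V_N$ are bounded there independently of $T$.

By asymptotic stability, there are $\delta'\in(0,\delta/4)$ and $t_0$ with the following property. Every orbit of the limit system that starts within $\delta'$ of the equilibrium, in the coordinates $(R,\Lambda)$, stays within $\delta/4$ of it and is within $\delta'/2$ at time $t_0$.

Choose $T_0$ large. For small $\epsilon$, Lemma 7 applies on $[0,T_0]$ as in the proof of Theorem 1. It shows that $t_1>T_0$, that $\tau_N(T_0)\ge\tau(T_0)-1$, and that $(R_N,\Lambda_N)(T_0)$ is within $\delta'$ of the equilibrium.

Since $\tau_N$ increases, the quantities
$$Q_N-\varkappa e^{\Lambda_N}\qquad\text{and}\qquad\dot\Lambda_N-2\big(\sigma\operatorname{sech}^2z-1\big)$$
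are uniformly small on $[T_0,t_1]$ if $T_0$ was chosen large enough. Apply Lemma 7 to $(R_N,\Lambda_N,\xi)$ on successive windows of length $t_0$. The averaged system is now the limit system, and the constants are the same on every window. We can therefore make the error on each window smaller than $\delta'/2$.

By induction, $(R_N,\Lambda_N)$ starts every window within $\delta'$ of the equilibrium and always stays within $\delta/2$ of it. As before, the inequalities defining $t_1$ remain strict, so $t_1=T$. The phase estimate follows from (16). The bound on $\|gx-z\mathbf 1\|=\|y\|/\omega$ follows from Lemma 6 and the boundedness of $P$ and $V_N$. The total failure probability is at most $\delta/2+Ce^{-\omega}+o(1)<\delta$. ∎

## 8 Discussion

At high gain and near synchrony, the symmetric oscillation and the oscillation of the disordered network obey one amplitude equation. In the self-tuned case, the limiting amplitude depends on the connectivity only through $\lambda_*$, and the time scale only through $\omega$.

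### Role of the missing diagonal

At fixed gain, removing self-coupling changes the weight matrix by $O(N^{-1/2})$ in norm. This has no effect on the limiting bulk growth rate. The balanced mean, however, amplifies differences between the two populations by $\sqrt N$. The missing diagonal therefore produces both the restoring term $\omega\phi(z)$ and the pumping term $Q_N$ in (16). The edge of the bulk remains informative: it sets the amplitude of the oscillation through (8).

### Relationship to other work

García del Molino et al. [6] used a splitting into mean and deviations for networks whose rows sum exactly to zero. In their formal reduction, the mean can settle at a constant value that makes the leading eigenmode marginal. Landau and Sompolinsky [9] developed this picture of self-tuned criticality. The oscillations in both works are slow and depend on the realization of the weights, and [6] argues that synchrony cannot persist without the row condition. Here there is no row condition. The rapid alternation of the firing rate averages out the random row sums, and the limiting amplitude and period are deterministic.

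Hayakawa and Fukai [8] derived a formal stochastic mean-field theory for this scaling with self-coupling retained. Sherf et al. [17] recently found, within dynamical mean-field theory, that removing the diagonal of a structured component adds a mean term to the collective feedback. The drift in (16) is a term of this kind. We control it rigorously at high gain and determine the dynamics it produces.

Periodic forcing is known to suppress chaos in mean-field theory [13], and an added gain variable can hold a network at the edge of stability [10]. In (1), the network generates the periodic drive and selects its strength without any added variable.

### Future directions

Our results concern Gaussian weights, small $\epsilon$, and initial states of the form (3). They describe the network on bounded time intervals, or up to time $\epsilon^{-c}$ in Theorem 3. They do not assert that a finite network has an exactly periodic orbit, and they do not exclude weak chaos in the small differences between cells. In the symmetric case they also do not resolve the later sorting of inhibitory cells into clusters. Two natural questions are whether the oscillation attracts fully asynchronous initial states, and how large $\epsilon$ can be before it disappears.
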